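\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\dd}{\,\mathrm{d}}

\title{A short proof of the square-root law for internal equilibria in
Gaussian multi-player two-strategy evolutionary games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we consider $d$-player two-strategy evolutionary games whose
payoff differences are independent standard normal variables. Duong and Han
showed that the expected density $f_d(t)$ of internal equilibria has order
$\sqrt{d-1}$ at every fixed $t>0$, and that their expected number $E(2,d)$ has
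this order up to a logarithmic factor. Firstly, we give a short proof of both
results, which also removes the logarithm. Beyond the Kac--Rice formula, it
rests only on the ratio of two consecutive binomial coefficients. Secondly, we
deduce from the same lemma that
$\sqrt{d/2}-1\le E(2,d)\le\sqrt{(d-1)/2}$ for all $d\ge2$. Thirdly, we reprove,
without Legendre polynomials, their theorem that $f_d(t)/(d-1)$ decreases with
$d$. As a consequence of the second result, a Bernstein polynomial of degree $m$
with independent standard normal coefficients has $\sqrt{2m}+O(1)$ real zeros
on average.
\end{abstract}

\section{Introduction}

\subsection{Motivation}
An internal equilibrium of an evolutionary game is a state of the population in
which all strategies are present and equally fit. With two strategies and groups
of $d$ players, these states correspond to the positive zeros of a polynomial of
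degree $d-1$. When the payoff differences are independent standard normal
variables, as we assume throughout, only about $\sqrt{d}$ of the zeros are
positive on average. Duong and Han \cite[Theorems 1 and 2]{DH16} established
this square-root law for the expected density $f_d(t)$ of equilibria, where $t$
is the ratio of the two frequencies, and, up to a factor $\ln(d-1)$, for their
expected number $E(2,d)$.

Their proof draws on several properties of the density obtained in \cite{DH15}.
The central one is the factorisation
\begin{equation}\label{eq:factor}
\sum_{k=0}^{d-1}\binom{d-1}{k}^2t^{2k}=\prod_{i=1}^{d-1}(t^2+r_i),\qquad r_i>0,
\end{equation}
which comes down to the location of the zeros of the Legendre polynomials. It
yields an upper bound for $f_d$ and shows that $f_d$ decreases in $t$. The
argument then uses the exact values of $f_d(0)$ and $f_d(1)$ and the symmetry
$t\mapsto1/t$, and splits the integral of $f_d$ at an optimised point. Can,
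Duong and Pham \cite{CDP22} carried this approach over to Jacobi polynomials.
By a separate and longer analysis, based on Jensen's bound for complex zeros and
on asymptotics of binomial sums, they also proved that
$E(2,d)=(1+o(1))\sqrt{d/2}$. This formula, with a bounded additive error, had
been conjectured in terms of Bernstein polynomials by Emiris, Galligo and
Tsigaridas \cite[Conjecture 4.7]{EGT10}; see also the formal derivation in
\cite{DTH19}. It is natural to ask:

\medskip
\textbf{Can the square-root law be read directly from the binomial
coefficients?}
\medskip

We show that it can. Up to an explicit factor, the density is the standard
deviation of the distribution obtained by squaring and renormalising the
binomial probabilities. A two-line identity, \eqref{eq:key} below, shows that
this operation does not increase the variance. The square-root law for $E(2,d)$
follows from this fact alone. The same identity shows that the variance is at
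most halved, up to an additive constant, and this gives the law for the density.

\subsection{Main results}
For positive functions of $d$, we write $u\lesssim w$ when $u/w$ is bounded, and
$u\asymp w$ when both $u\lesssim w$ and $w\lesssim u$. The latter relation is
denoted by $\sim$ in \cite{DH16}. The following results concern two strategies
and $d\ge2$ players, under the Gaussian assumption above.

\begin{enumerate}[(1)]
\item In Theorem \ref{thm:density}, we bound $f_d(t)$ explicitly from both
sides. This gives every assertion of \cite[Theorem 1]{DH16}, including
$f_d(t)\asymp\sqrt{d-1}$ for each fixed $t>0$.
\item In Theorem \ref{thm:number}, we show that
$\frac1\pi\sqrt{d-1}\le E(2,d)\le\sqrt{d-1}$. This contains
\cite[Theorem 2]{DH16}.
\item In Theorem \ref{thm:sharp}, we obtain
$\sqrt{d/2}-1\le E(2,d)\le\sqrt{(d-1)/2}$. Corollaries \ref{cor:stable} and
\ref{cor:bernstein} transfer the bounds to stable equilibria and to real zeros
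of Bernstein polynomials. The leading term is known from \cite{CDP22}; we are
not aware of an earlier proof that the error is bounded.
\item In Theorem \ref{thm:monotone}, we show that $f_d(t)/(d-1)$ decreases with
$d$ for each $t>0$, which is \cite[Theorem 5]{DH16}.
\end{enumerate}
The Kac--Rice formula is the only result on random polynomials that we quote,
and none of our proofs depends on \cite{CDP22,DH15,DH16}.

\subsection{Organisation of the paper}
Section \ref{sec:pre} describes the model and writes the density as a standard
deviation. Section \ref{sec:asymptotic} contains the proof of the square-root
law. Sharper bounds are stated in Section \ref{sec:sharp}, and monotonicity is
proved in Section \ref{sec:monotone}. Section \ref{sec:discussion} compares the
argument with the earlier ones. The two integrations needed for the sharper
bounds are carried out in the appendix.

\section{Preliminaries: equilibria as zeros of a random polynomial}
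\label{sec:pre}

\subsection{Replicator dynamics}
Let $m=d-1\ge1$ be the number of co-players of a focal player, and let $y$ and
$z=1-y$ be the frequencies of the two strategies. Denote by $\beta_k$ the payoff
advantage of the first strategy when $k$ co-players use it. The replicator
equation reads
\begin{equation}\label{eq:replicator}
\dot y=yz\,\B(y),\qquad \B(y)=\sum_{k=0}^m\beta_kb_k(y),\qquad
b_k(y)=\binom mk y^kz^{m-k},
\end{equation}
and its internal equilibria are the zeros of $\B$ in $(0,1)$. In the variable
$t=y/z$, they become the positive zeros of
\begin{equation}\label{eq:poly}
\sum_{k=0}^m\beta_kc_k(t),\qquad c_k(t)=\binom mk t^k.
\end{equation}
We take $\beta_0,\dots,\beta_m$ to be independent standard normal variables.

\subsection{Random polynomial theory}
Put $c=(c_0,\dots,c_m)$. The Kac--Rice formula, in the form given by Edelman and
Kostlan \cite[Theorem 3.1]{EK95}, states that the expected number of zeros of
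\eqref{eq:poly} in an interval is the integral over that interval of
\begin{equation}\label{eq:KR}
f_d(t)=\frac1\pi\,
\frac{\sqrt{\|c(t)\|^2\,\|c'(t)\|^2-\langle c(t),c'(t)\rangle^2}}{\|c(t)\|^2},
\end{equation}
where $\|\cdot\|$ is the Euclidean norm. In particular,
$E(2,d)=\int_0^\infty f_d(t)\dd t$.

For $0<y<1$, let $a_k=b_k/\|b\|=c_k/\|c\|$, and let $K$ be an auxiliary random
variable with
\[
\mathbb P(K=k)=a_k^2\qquad(0\le k\le m).
\]
We write $\mu=\mu(y)$ for its mean and $v=v(y)>0$ for its variance. The function
$\mu=\sum_k kb_k^2/\sum_k b_k^2$ is smooth on the closed interval $[0,1]$, with
$\mu(0)=0$ and $\mu(1)=m$. The next lemma is a standard restatement of
\eqref{eq:KR}.

\begin{lemma}\label{lem:KR}
For $0<y<1$ and $t=y/z$, we have $f_d(t)=\sqrt v/(\pi t)$ and
$\mu'(y)=2v/(yz)$. Hence
\begin{equation}\label{eq:E}
E(2,d)=\frac1\pi\int_0^1\frac{\sqrt v}{yz}\dd y
=\frac1\pi\int_0^1\frac{\mu'}{2\sqrt v}\dd y .
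\end{equation}
\end{lemma}

\begin{proof}
Since $tc_k'=kc_k$, formula \eqref{eq:KR} says that
$(\pi tf_d)^2=\Ex K^2-(\Ex K)^2=v$. For the same reason, differentiating
$\mu=\sum_k kc_k^2/\sum_k c_k^2$ gives $t\,\mathrm d\mu/\mathrm dt=2v$. Finally,
$\mathrm dt/t=\mathrm dy/(yz)$.
\end{proof}

\section{Multi-player two-strategy games}

\subsection{Asymptotic behaviour of the density and of $E(2,d)$}
\label{sec:asymptotic}
We compare $K$ with the binomial distribution, whose mean is $my$ and whose
variance is $myz$. Set
\[
X=K-my=zK-y(m-K),\qquad \eta=y-\tfrac12 .
\]

\begin{lemma}\label{lem:key}
The following statements hold for $m\ge1$ and $0<y<1$.
\begin{enumerate}[(i)]
\item $v\le\Ex X^2\le myz$.
\item $v\le m^2t^2$, and $\Ex X=\sigma\eta$ for some $\sigma=\sigma(y)\in[0,1]$.
\item $v\ge\frac12(m+1)yz-\frac14$.
\end{enumerate}
\end{lemma}

\begin{proof}
The ratio of two consecutive binomial coefficients gives
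\begin{equation}\label{eq:rec}
zk\,a_k=y(m-k+1)\,a_{k-1}\qquad(1\le k\le m).
\end{equation}

(i) Let $u_k=zk-y(m-k+1)=k-(m+1)y$, so that $u_K=X-y$ and $u_{K+1}=X+z$. By
\eqref{eq:rec},
\[
u_k\,a_{k-1}a_k=y(m-k+1)\,a_{k-1}^2-zk\,a_k^2 .
\]
Multiplying by $u_k$ and summing over $k$, we obtain
\begin{equation}\label{eq:key}
\sum_{k=1}^m u_k^2\,a_{k-1}a_k
=\Ex\big[(X+z)\,y(m-K)-(X-y)\,zK\big]=myz-\Ex X^2 .
\end{equation}
No boundary terms occur, because of the factors $m-K$ and $K$. The left-hand
side is non-negative and $v$ is the variance of $X$, so (i) follows.

(ii) Squaring \eqref{eq:rec} and summing over $k$ gives
\begin{equation}\label{eq:square}
z^2\,\Ex K^2=y^2\,\Ex(m-K)^2 .
\end{equation}
Thus $v\le\Ex K^2\le m^2t^2$. Since $z^2K^2-y^2(m-K)^2=2X(myz-\eta X)$, equation
\eqref{eq:square} also says that $\Ex X=\sigma\eta$ with
$\sigma=\Ex X^2/(myz)$. By (i), $\sigma\in[0,1]$.

(iii) As $a_{k-1}a_k\le\frac12(a_{k-1}^2+a_k^2)$, the left-hand side of
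\eqref{eq:key} is at most
\[
\tfrac12\,\Ex\big[(X+z)^2+(X-y)^2\big]=\Ex(X-\eta)^2+\tfrac14 .
\]
Therefore, by (ii),
\[
myz\le\Ex X^2+\Ex(X-\eta)^2+\tfrac14
=2v+\big(\sigma^2+(1-\sigma)^2\big)\eta^2+\tfrac14\le 2v+\eta^2+\tfrac14 .
\]
Since $\eta^2=\frac14-yz$, this is (iii).
\end{proof}

\begin{theorem}[Square-root law for the density]\label{thm:density}
For all $d\ge2$ and $t>0$,
\begin{equation}\label{eq:twosided}
\frac{d}{2t(1+t)^2}-\frac1{4t^2}\le\pi^2f_d(t)^2\le\frac{d-1}{t(1+t)^2}.
\end{equation}
Moreover, with the convention $1/0=\infty$,
\begin{equation}\label{eq:min}
f_d(t)\le\min\left\{\frac{\sqrt{d-1}}{2\pi t},\ \frac{d-1}{\pi}\right\}
\qquad\text{for } t\ge0 .
\end{equation}
For each fixed $t>0$, we have $f_d(t)\asymp\sqrt{d-1}$, with constants depending
on $t$. In particular, $f_d(t)/(d-1)\to0$ as $d\to\infty$.
\end{theorem}

\begin{proof}
Recall that $\pi^2f_d(t)^2=v/t^2$ and $yz=t/(1+t)^2$. Then \eqref{eq:twosided}
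restates Lemma \ref{lem:key}(i) and (iii). The bounds $v\le myz\le m/4$ and
$v\le m^2t^2$ give \eqref{eq:min} for $t>0$, and the case $t=0$ follows by
continuity. For fixed $t>0$, the sequence $f_d(t)/\sqrt{d-1}$ has positive
terms, and by \eqref{eq:twosided} it is bounded and has a positive lower limit.
Hence it lies between two positive constants.
\end{proof}

The next theorem needs only part (i) of Lemma \ref{lem:key}.

\begin{theorem}[Square-root law for $E(2,d)$]\label{thm:number}
For all $d\ge2$,
\begin{equation}\label{eq:number}
\frac{\sqrt{d-1}}{\pi}\le E(2,d)\le\sqrt{d-1}.
\end{equation}
In particular, $\sqrt{d-1}\lesssim E(2,d)\lesssim\sqrt{d-1}\,\ln(d-1)$ for
$d\ge3$, and
\[
\lim_{d\to\infty}\frac{\ln E(2,d)}{\ln(d-1)}=\frac12 .
\]
\end{theorem}

\begin{proof}
Insert $v\le myz$ into the first integral in \eqref{eq:E}, and $v\le m/4$ into
the second, where $\mu'>0$. This gives
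\[
E(2,d)\le\frac{\sqrt m}{\pi}\int_0^1\frac{\mathrm dy}{\sqrt{y(1-y)}}=\sqrt m,
\qquad
E(2,d)\ge\frac{\mu(1)-\mu(0)}{\pi\sqrt m}=\frac{\sqrt m}{\pi}.
\]
The remaining assertions are immediate from \eqref{eq:number}.
\end{proof}

\begin{remark}
Some of the ingredients are known in other settings. The law of $K$ is Fisher's
noncentral hypergeometric distribution, with all margins equal to $m$ and odds
ratio $t^2$, and \eqref{eq:square} is a case of a classical moment identity for
it; see Mantel and Hankey \cite{MH75}. Kou and Ying \cite{KY96} study this
distribution by writing it as a sum of independent Bernoulli variables, which is
the probabilistic form of \eqref{eq:factor}. Summing a recurrence such as
\eqref{eq:rec} against a test function is a familiar device from Stein's method.
Finally, the sign of $\Ex X$ in Lemma \ref{lem:key}(ii) expresses the fact that
$\sum_kb_k^2$ decreases on $[0,\frac12]$ and increases on $[\frac12,1]$, which
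is due to Neuschel; see \cite{GRR14}.
\end{remark}

\subsection{Sharper bounds and their consequences}
\label{sec:sharp}
Parts (ii) and (iii) of Lemma \ref{lem:key} confine $E(2,d)$ to an interval of
length less than one.

\begin{theorem}[$E(2,d)$ up to a bounded error]\label{thm:sharp}
For all $d\ge2$,
\begin{equation}\label{eq:sharp}
\sqrt{\frac d2}-1\le E(2,d)\le\sqrt{\frac{d-1}2}.
\end{equation}
\end{theorem}

\begin{proof}
The two inequalities are proved in Appendices \ref{app:upper} and
\ref{app:lower}.
\end{proof}

As in \cite{DH16}, there are consequences for stable equilibria and for
Bernstein polynomials. The factor $\frac12$ in the first one goes back to
\cite{HTG12}.

\begin{corollary}\label{cor:stable}
For $d\ge2$, the expected number of stable internal equilibria is
$\mathit{SE}(2,d)=\frac12E(2,d)$. It therefore obeys \eqref{eq:number} and
\eqref{eq:sharp} with all bounds halved, and
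$\ln\mathit{SE}(2,d)/\ln(d-1)\to\frac12$ as $d\to\infty$.
\end{corollary}

\begin{proof}
Almost surely the zeros of \eqref{eq:poly} are simple, since its discriminant is
a non-zero polynomial in the $\beta_k$. An internal equilibrium $y$ is then
stable exactly when $\B'(y)<0$. Replacing $\B$ by $-\B$ preserves its
distribution and exchanges stable and unstable equilibria.
\end{proof}

\begin{corollary}\label{cor:bernstein}
Let $\B$ be the Bernstein polynomial in \eqref{eq:replicator}, of degree $m\ge1$
and with independent standard normal coefficients. Its expected number $E_\B$ of
real zeros satisfies
\[
\sqrt{2m+2}-2\le E_\B\le\sqrt{2m}.
\]
\end{corollary}

\begin{proof}
The map $y\mapsto y/(1-y)$ is a bijection from $\mathbb R\setminus\{1\}$ to
$\mathbb R\setminus\{-1\}$, and almost surely the omitted points are not zeros
of $\B$ and of \eqref{eq:poly}, respectively. By \eqref{eq:KR}, $f_d$ is even.
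Hence $E_\B=\int_{\mathbb R}f_d(t)\dd t=2E(2,m+1)$, and Theorem \ref{thm:sharp}
applies.
\end{proof}

\subsection{Monotonicity of the scaled density}
\label{sec:monotone}
In \cite{DH16}, the next theorem is obtained by expressing $f_d$ through
Legendre polynomials and applying a reverse Tur\'an inequality. Pascal's rule
and the Cauchy--Schwarz inequality can replace these two steps.

\begin{theorem}[Monotonicity in the number of players]\label{thm:monotone}
For each $t>0$, the sequence $f_d(t)/(d-1)$, $d\ge2$, is strictly decreasing.
Hence so are $E(2,d)/(d-1)$ and $\mathit{SE}(2,d)/(d-1)$.
\end{theorem}

\begin{proof}
Let $S_n=\sum_k\binom nk^2t^{2k}$ and $p_k=\binom{m-1}{k}t^k$, with
$p_{-1}=p_m=0$. Put $\rho_m=\sum_{k=0}^mp_{k-1}p_k/S_{m-1}$, which lies in
$[0,1]$. From $c_k=p_k+tp_{k-1}$ and $c_k'=mp_{k-1}$ we get
\[
\|c\|^2=S_m=(1+2t\rho_m+t^2)S_{m-1},\quad
\langle c,c'\rangle=m(\rho_m+t)S_{m-1},\quad
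\|c'\|^2=m^2S_{m-1}.
\]
Thus \eqref{eq:KR} becomes
\[
\frac{f_d(t)}{d-1}=\frac1\pi\,\frac{\sqrt{1-\rho_m^2}}{1+2t\rho_m+t^2},
\]
which is a strictly decreasing function of $\rho_m\in[0,1]$. It remains to show
that $\rho_m$, or equivalently $S_m/S_{m-1}$, increases strictly with $m$. By
Parseval's identity,
$S_n=\frac1{2\pi}\int_0^{2\pi}|1+te^{i\theta}|^{2n}\dd\theta$. Since
$|1+te^{i\theta}|$ is not constant, the Cauchy--Schwarz inequality gives
$S_m^2<S_{m-1}S_{m+1}$, as required. The last assertion follows by integrating
over $t$ and using Corollary \ref{cor:stable}.
\end{proof}

\begin{remark}
Gavrea and Ivan \cite{GI14} applied Parseval's identity to sums of squared
Bernstein polynomials. The log-convexity of $S_n$ is also known: it is
equivalent to the reverse Tur\'an inequality used in \cite{DH16}, and other
proofs are given in \cite{Gir24}.
\end{remark}

\section{Discussion and outlook}
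\label{sec:discussion}
We have derived the square-root law from the recurrence \eqref{eq:rec}. The
argument dispenses with the factorisation \eqref{eq:factor}, the monotonicity of
$f_d$ in $t$, the value of $f_d(1)$, the inversion symmetry and the splitting of
the integral. Two observations account for this. First, \eqref{eq:key} gives
$v\le myz$, whereas the estimate drawn from \eqref{eq:factor} in \cite{DH16}
amounts to $v\le m/4$. The factor $yz$ makes the resulting bound on the density
integrable, so no cut-off is needed and no logarithm appears. Second, the
variance is in the numerator of one integral in \eqref{eq:E} and in the
denominator of the other, so one inequality bounds $E(2,d)$ from both sides.

Our results are restricted to two strategies and to independent normal payoff
differences with mean zero and a common variance. We have not revisited the
Legendre formulas or the multi-strategy estimates of \cite{DH16}, and we do not
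settle its conjectures that $f_d(t)$ increases with $d$ and that games with $n$
strategies have of the order of $(d-1)^{(n-1)/2}$ internal equilibria on
average. In the setting of the latter conjecture, the Kac--Rice density involves
the covariance matrix of a squared multinomial distribution. A matrix version of
Lemma \ref{lem:key} would therefore be a natural next step.

\appendix
\section{Appendix}

\subsection{Proof of the upper bound in Theorem \ref{thm:sharp}}
\label{app:upper}
Let $h(y)=\mu(y)-my=\Ex X$. By Lemma \ref{lem:KR} and the inequality
$2\sqrt{m\mu'}\le m+\mu'=2m+h'$,
\[
E(2,d)=\frac1\pi\int_0^1\sqrt{\frac{\mu'}{2yz}}\dd y
\le\frac1\pi\int_0^1\frac{2m+h'}{2\sqrt{2m\,yz}}\dd y
=\sqrt{\frac m2}+\frac1{2\pi\sqrt{2m}}\int_0^1\frac{h'}{\sqrt{yz}}\dd y .
\]
The function $h$ is smooth on $[0,1]$ and vanishes at both endpoints, so
$h=O(yz)$ for fixed $m$. We may therefore integrate by parts without boundary
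terms. The derivative of $(yz)^{-1/2}$ is $\eta\,(yz)^{-3/2}$, and
$h=\sigma\eta$ by Lemma \ref{lem:key}(ii). Hence
\[
\int_0^1\frac{h'}{\sqrt{yz}}\dd y
=-\int_0^1\frac{\sigma\eta^2}{(yz)^{3/2}}\dd y\le0,
\]
and $E(2,d)\le\sqrt{m/2}$. \qed

\subsection{Proof of the lower bound in Theorem \ref{thm:sharp}}
\label{app:lower}
The bound is trivial for $d=2$. For $d\ge3$, let $r=\sqrt{1-2/d}$. Restrict the
first integral in \eqref{eq:E} to $|2y-1|\le r$, and substitute
$2y-1=r\sin\theta$ with $|\theta|\le\pi/2$. Then $4yz=1-r^2\sin^2\theta$, and
Lemma \ref{lem:key}(iii) reads
\[
v\ge\frac d8\Big(4yz-\frac2d\Big)=\frac d8\,r^2\cos^2\theta .
\]
Using $\int_{-\pi/2}^{\pi/2}(1-r^2\sin^2\theta)^{-1}\dd\theta=\pi/\sqrt{1-r^2}$,
we obtain
\begin{align*}
E(2,d)&\ge\frac1\pi\sqrt{\frac d2}\int_{-\pi/2}^{\pi/2}
\frac{r^2\cos^2\theta}{1-r^2\sin^2\theta}\dd\theta
=\frac1\pi\sqrt{\frac d2}\int_{-\pi/2}^{\pi/2}
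\Big(1-\frac{1-r^2}{1-r^2\sin^2\theta}\Big)\dd\theta\\
&=\sqrt{\frac d2}\,\Big(1-\sqrt{1-r^2}\Big)=\sqrt{\frac d2}-1,
\end{align*}
as claimed. \qed

\end{document}
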